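# Exact Worst-Case Limits of Regularized Maximum Mean Discrepancy for Variable Selection under Covariance Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized maximum mean discrepancy (MMD) selects variables by maximizing a ridge-penalized weighted MMD, or its linearization, and thresholding the weights. We determine how much of a covariance difference this selection is guaranteed to keep, and how much a different kernel or penalty could add. The two populations have equal means, finite fourth moments on the important variables, and i.i.d. noise variables. Signal is measured in squared Frobenius norm. Let $K$ be the number of variances that change in the same direction as the total variance.

At the population level, with a smooth kernel, a large bandwidth and suitable tuning, both versions keep at least the fraction $4/(K+4)$ of the signal. This guarantee is exactly optimal. On one Gaussian pair, every selection that discards a noise variable keeps at most $4/(K+4)+\varepsilon$. This holds simultaneously for all bandwidths, all permutation-invariant penalties, and all nonconstant continuous isotropic kernels that are positive definite in every dimension. For diagonal covariance differences, the exact worst-case fractions are $8/(K+8)$ for the linearized method, $1/4$ for the ridge method with a smooth kernel at large bandwidth, and $1/2$ for the best permutation-invariant penalty tailored to the populations.

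## 1 Introduction

The MMD test (Gretton et al., 2012) detects that two distributions differ, but does not say which variables are responsible. The paper *Regularized Maximum Mean Discrepancy for Variable Selection* (Anonymous; RMMD below) addresses this by weighting the coordinates of an isotropic kernel. It maximizes the weighted MMD under a ridge penalty, which is meant to stop strong variables from taking all the weight. An accelerated version replaces the MMD by its first-order expansion at equal weights.

**Motivation.** RMMD proves that its accelerated weights converge to their population values. It does not show that those values single out the right variables. It also leaves the kernel open and suggests that other penalties could be used. We therefore ask how much signal the method keeps, and how far that guarantee can be raised by changing the kernel or the penalty.

**Our approach.** When the means agree, the leading term of the weighted MMD contains the squared trace of the weighted covariance difference. Variance changes of opposite signs cancel in this term, which can push informative variables below pure noise. A matrix inequality bounds the signal lost in this way. We then build Gaussian pairs that nearly attain the bound and have a further property: moving the smallest weights onto the lost variables always increases the MMD. A permutation-invariant penalty does not see this move, so it cannot prevent it.

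**Related work.** The closest results are by Liu & Ruan (2020, Proposition 2), who identified *masking*. For each kernel in a broad class, they construct a distribution on which the unpenalized maximizer misses a needed variable. Liu & Ruan (2024) give counterexamples for HSIC maximization. Those results show that a variable can be missed. Ours give the exact fraction of signal that is kept, with matching guarantees, even when the kernel and penalty are chosen after the distributions.

Mitsuzawa et al. (2023) show that unconstrained population maximizers give zero weight to nondegenerate independent noise. Their selection method and that of Wang et al. (2023) use variance-adjusted objectives, which we do not study. The role of the covariance trace in high-dimensional MMD is known from Chakraborty & Zhang (2021), Zhu & Shao (2021) and Yan & Zhang (2023). Our Lemma 1 is a weighted form of their expansions.

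**Contributions.** All results concern the equal-mean sparse model of Assumptions 1 and 2.

**(a)** At the population level, for smooth kernels and large bandwidths, both versions of RMMD can be tuned to select no noise and keep at least $4/(K+4)$ of the signal.

**(b)** No bandwidth, permutation-invariant penalty or kernel in the class $\mathcal F$ below improves this guarantee. In fixed dimension, for a smooth kernel, the obstruction persists in large samples even if the penalty is chosen from the data.

**(c)** For diagonal covariance differences we find the exact constants $8/(K+8)$, $1/4$ and $1/2$, under the conditions in Table 1. They measure the cost of acceleration and the room left for a better penalty.

## 2 Methodology

### 2.1 Preliminary on weighted MMD

Let $\mathbf F,\mathbf G$ be distributions on $\mathbb R^p$. For a profile $f$, a bandwidth $\gamma>0$ and weights $w\ge0$, the squared weighted MMD is

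$$M(w)=\iint f\Big(\gamma^{-1}\sum_{r=1}^p w_r(x_r-y_r)^2\Big)\,d(\mathbf F-\mathbf G)(x)\,d(\mathbf F-\mathbf G)(y).$$

Let $\mathcal F$ consist of the continuous, non-affine $f$ on $[0,\infty)$ for which $-f'$ is completely monotone on $(0,\infty)$. By Schilling et al. (2012, Theorem 3.2), these are the functions

$$f(x)=f(0)-b_0x+\int_{(0,\infty)}(e^{-tx}-1)\,\mu(dt),\tag{1}$$

where $b_0\ge0$ and $\mu$ is a nonzero positive measure with $\int\min(1,t)\,\mu(dt)<\infty$.

This class contains every nonconstant continuous profile that is positive definite in all dimensions (Schoenberg, 1938). It covers the Gaussian, Laplacian and rational quadratic kernels, as well as the energy distance. We call $f\in\mathcal F$ *smooth* if $f''(0)<\infty$. Then $f'$ and $f''$ are bounded and continuous, and $f''>0$. The Gaussian and rational quadratic profiles are smooth.

### 2.2 Regularization by symmetric penalties

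Let $\Omega=\{w\ge0:\sum_rw_r=p\}$ and $g=\nabla M(\mathbf 1)$. A *symmetric penalty* is any permutation-invariant function $\mathrm{Pen}:\Omega\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. We consider two problems:

$$\text{original: }\ \max_{w\in\Omega}\ M(w)-\mathrm{Pen}(w),\qquad\quad\text{accelerated: }\ \max_{w\in\Omega}\ g^\top w-\mathrm{Pen}(w).\tag{2}$$

RMMD uses the ridge penalty $\lambda\|w\|_2^2$. Entropy, $\ell_q$ and nonconvex penalties are also allowed here, as are box and cardinality constraints.

A *selection* is a set $T=\{r:w_r>\theta\}$, where $w$ is a maximizer and $\theta$ is any threshold.

## 3 Theoretical Properties

**Assumption 1.** *For $S=\{1,\dots,s\}$ and $p>s$, we have $\mathbf F=\mathbf F_S\otimes\nu^{\otimes(p-s)}$ and $\mathbf G=\mathbf G_S\otimes\nu^{\otimes(p-s)}$, where $\nu$ has finite variance.*

**Assumption 2.** *$\mathbf F_S$ and $\mathbf G_S$ have equal means and finite fourth moments, and $\Delta=\mathrm{Cov}(\mathbf F)-\mathrm{Cov}(\mathbf G)\neq0$.*

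The variables in $N=\{s+1,\dots,p\}$ are noise. A selection is *proper* if it omits at least one of them. Define the retained fraction of signal and the number of aligned variances by

$$\rho(T)=\frac{\|\Delta_{TT}\|_F^2}{\|\Delta\|_F^2},\qquad K=\#\{r:\Delta_{rr}\operatorname{tr}\Delta>0\},$$

and put

$$\rho^*(K,s)=\Big(1+\frac{K(s-K)}{4(s-K+1)}\Big)^{-1}.$$

For fixed $K\ge1$, this decreases to $4/(K+4)$ as $s\to\infty$.

**Theorem 1.** *Fix $\mathbf F_S,\mathbf G_S,\nu$ as in Assumptions 1 and 2, a smooth $f$, and $C>0$. There is $\gamma_0$ such that the following holds whenever $\gamma\ge\gamma_0$ and $s<p\le C\gamma$. For each version of (2), there is a ridge parameter $\lambda>0$ at which every maximizer yields a selection $T\subseteq S$ with*

$$\rho(T)\ge\rho^*(K,s).$$

*If $\Delta$ is diagonal, then also $\rho(T)\ge8/(K+8)$. In the accelerated version one can take $\theta=0$.*

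The theorem covers bandwidths proportional to $p$, the order of the median heuristic, once $p$ is large. If all important variances move in the same direction, as in RMMD's ablation study, then $K=s$ and no signal is lost.

Our examples are *standardized Gaussian pairs*:

$$\mathbf F=\mathcal N(0,I+aE),\qquad\mathbf G=\mathcal N(0,I-aE).$$

Here $E$ is symmetric and vanishes outside $S\times S$, and $a>0$ is small. Neither $E_{SS}$ nor $a$ depends on $p$. The pooled covariance is $I$, so whitening changes nothing.

On a set $T$, the Kullback–Leibler divergence is $a^2\|E_{TT}\|_F^2+O(a^3)$. Our constructions work for all small $a$, so $\rho(T)$ is also the retained fraction of this divergence, up to an arbitrarily small error.

**Theorem 2.** *Let $1\le K<s$, $3K\le2s+1$ and $\varepsilon>0$. There is a standardized Gaussian pair with these values of $K$ and $s$ that has the following property. For every $p>s$, $f\in\mathcal F$, $\gamma>0$ and symmetric penalty, every proper selection from either version of (2) satisfies*

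$$\rho(T)\le\rho^*(K,s)+\varepsilon.$$

In this range of $(K,s)$, the accelerated ridge method therefore has the best guarantee of all the methods in (2).

If only $s\ge2$ is specified, the best guarantee lies between $4/(s+3)$ and $6/s$. The lower value follows from Theorem 1. For the upper value, take $K=\lfloor(2s+1)/3\rfloor$ in Theorem 2, which gives $\rho^*<4/(K+2)<6/s$.

When only variances change, the methods have different guarantees.

**Theorem 3.** *Consider pairs satisfying Assumptions 1 and 2 with diagonal $\Delta$, and let $\varepsilon>0$.*

*(a) Accelerated version. For each $K\ge1$, there is a standardized Gaussian pair with $s=K+2$ on which every proper selection has $\rho(T)\le8/(K+8)+\varepsilon$. This holds for all $p>s$, $f\in\mathcal F$, $\gamma>0$ and symmetric penalties.*

*(b) Original version, ridge penalty. For every pair, every fixed $p>s$, every smooth $f$ and all large $\gamma$, some $\lambda$ and $\theta$ give $T\subseteq S$ with $\rho(T)\ge1/4$. Conversely, there is a standardized Gaussian pair such that, for every fixed $p>s$, every smooth $f$ and all large $\gamma$, every proper selection at every $\lambda\ge0$ has $\rho(T)\le1/4+\varepsilon$.*

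*(c) Original version, arbitrary penalty. For every pair, every fixed $p>2s$ and every smooth $f$, there is a symmetric penalty, depending on $\Delta$, that gives a proper selection with $\rho(T)\ge1/2$ for all large $\gamma$. Conversely, there is a standardized Gaussian pair on which every proper selection has $\rho(T)\le1/2+\varepsilon$. This holds for all $p>s$, $f\in\mathcal F$, $\gamma>0$ and symmetric penalties.*

**Table 1:** Exact worst-case value of the best proper population selection, for $p>2s$. Entries containing $K$ fix $K\ge1$ and let $s$ vary. The other entries let both vary.

| Method | Diagonal $\Delta$ | General $\Delta$ |
|---|---|---|
| Accelerated, best $f$, $\gamma$ and symmetric penalty | $8/(K+8)$ | $4/(K+4)$ |
| Original, smooth $f$, $\gamma\to\infty$, best ridge parameter | $1/4$ | $4/(K+4)$ |
| Original, best $f$, $\gamma$ and symmetric penalty | $1/2$ | $4/(K+4)$ |

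Finally, let $\widehat M$ be the usual unbiased estimator of $M$ from independent samples of sizes $n$ and $m$.

**Theorem 4.** *Take the pair constructed for Theorem 2. Fix $p>s$, a smooth $f$ and a compact interval $\Gamma\subset(0,\infty)$, and replace $M$ and $g$ in (2) by $\widehat M$ and $\nabla\widehat M(\mathbf 1)$. With probability tending to one as $n,m\to\infty$, the bound of Theorem 2 holds simultaneously for all $\gamma\in\Gamma$ and all symmetric penalties.*

In particular, RMMD's object-oriented choice of $\lambda$ cannot escape the bound, whichever loss it uses.

## 4 Numerical Example

The construction for Theorem 2 can be evaluated by hand. Let $E$ have diagonal entries $1$ on a group $U$ of 40 variables and $-0.8$ on a group $V$ of 24 variables. Let every entry between the two groups be $0.43$, and let all other entries be zero.

A row of $E$ has squared norm $5.44$ in $U$ and $8.04$ in $V$, so each variable in $V$ carries more signal than each variable in $U$. Nevertheless, for small $a$, no maximizer in (2) ranks any variable of $V$ above any noise variable.

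A proper selection thus keeps at most $40/410.368\approx9.7\%$ of the signal. Theorem 1 guarantees $\rho^*(40,64)\approx9.4\%$. All 64 marginal variances differ between the populations, so population-level marginal screening would find every important variable.

## 5 Conclusion

For general covariance differences in the equal-mean sparse model, well-tuned RMMD already attains the best worst-case guarantee available within (2), namely $4/(K+4)$. For diagonal differences, the original ridge method has a dimension-free guarantee at large bandwidth. Acceleration loses that guarantee, and a better penalty can at most double it.

Our positive results show that a good tuning exists, without showing that a given data-driven rule finds it. Our impossibility results do not cover variance-adjusted objectives, sample reweighting, non-Euclidean kernels, or rules that also flag unusually small weights.

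## References

Anonymous. Regularized maximum mean discrepancy for variable selection. Manuscript.

S. Chakraborty and X. Zhang. A new framework for distance and kernel-based metrics in high dimensions. *Electronic Journal of Statistics*, 2021.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 2012.

K. Liu and F. Ruan. A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215, 2020.

K. Liu and F. Ruan. On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903, 2024.

K. Mitsuzawa, M. Kanagawa, S. Bortoli, M. Grossi and P. Papotti. Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537, 2023.

R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.

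J. Wang, S. Dey and Y. Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415, 2023.

J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 2023.

C. Zhu and X. Shao. Interpoint distance based two sample tests in high dimension. *Bernoulli*, 2021.

## A Appendix

### A.1 Auxiliary lemmas

Define

$$Q(w)=\Big(\sum_rw_r\Delta_{rr}\Big)^2+2\sum_{r,q}w_rw_q\Delta_{rq}^2,\qquad h_r(w)=\tfrac12\partial_rQ(w).$$

Note that $h_j=0$ for $j\in N$. We write $Q_E$ for the same form with $E$ in place of $\Delta$.

**Lemma 1.** *Under Assumptions 1 and 2, let $f$ be smooth and let $\gamma\to\infty$.*

*(i) For fixed $p$, $\gamma^2M\to f''(0)Q$ and $\gamma^2\nabla M\to f''(0)\nabla Q$, uniformly on $[0,p]^p$.*

*(ii) If $p/\gamma\to c_0<\infty$, then $\gamma^2g_r\to2f''(z_0)h_r(\mathbf 1)$ for each $r\le s+1$, where $z_0=2c_0\mathrm{Var}(\nu)$.*

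*Proof.* Put $D_r=(x_r-y_r)^2$, $D_w=\sum_{q\in S}w_qD_q$ and $Z=\gamma^{-1}\sum_{j\in N}w_jD_j$. Let $\langle\cdot\rangle$ denote integration of $(x_S,y_S)$ against $(\mathbf F_S-\mathbf G_S)^{\otimes2}$, and let $\mathbb E$ integrate the noise coordinates. We may take the common mean to be zero.

The bracket annihilates every monomial of degree at most one in $x_S$ or in $y_S$. Hence $\langle D_r\rangle=0$ for all $r$, and

$$\langle D_rD_q\rangle=2\Delta_{rr}\Delta_{qq}+4\Delta_{rq}^2\qquad(q\in S).$$

Differentiating $M$ and subtracting the zero term $f'(Z)\langle D_r\rangle$ gives

$$\gamma^2\partial_rM(w)=\mathbb E\Big\langle D_rD_w\int_0^1f''(Z+uD_w/\gamma)\,du\Big\rangle .$$

In (i), the inner integral tends to $f''(0)$ uniformly in $w$, for each $x,y$. In (ii), $w=\mathbf 1$ and $Z\to z_0$ in probability. Since $f''$ is bounded and $D_rD_q$ is integrable for $q\in S$, dominated convergence gives both gradient limits. Integrating from $M(0)=0$ gives the limit of $M$. ∎

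**Lemma 2.** *The set $R=\{r:h_r(\mathbf 1)>0\}$ satisfies $\rho(R)\ge\rho^*(K,s)$. If $\Delta$ is diagonal, it also satisfies $\rho(R)\ge8/(K+8)$.*

*Proof.* Let $\tau=\operatorname{tr}\Delta$, and let $\Delta_r$ be row $r$, so that $h_r(\mathbf 1)=\tau\Delta_{rr}+2\|\Delta_r\|_2^2$. If $\tau=0$, then $R$ contains every nonzero row and $\rho(R)=1$. Otherwise we may assume $\tau>0$ by changing the sign of $\Delta$.

The $K$ variables with positive diagonal entries all lie in $R$. By Cauchy–Schwarz, the sum $P$ of these entries satisfies

$$P^2\le K\|\Delta_{RR}\|_F^2.\tag{3}$$

Let $B=S\setminus R$, which we may assume is nonempty, and put $b=|B|\le s-K$. For $r\in B$ we have $2\|\Delta_r\|_2^2\le-\tau\Delta_{rr}$. Put $x=-\sum_{r\in B}\Delta_{rr}\ge0$, so that $\tau\le P-x$. The lost signal is

$$\|\Delta\|_F^2-\|\Delta_{RR}\|_F^2=2\sum_{r\in B}\|\Delta_r\|_2^2-\|\Delta_{BB}\|_F^2\le x(P-x)-\frac{x^2}{b}\le\frac{bP^2}{4(b+1)}.$$

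If $\Delta$ is diagonal, then $|\Delta_{rr}|\le\tau/2$ on $B$. The loss is then at most $x(P-x)/2\le P^2/8$. Both claims now follow from (3). ∎

**Lemma 3.** *For a standardized Gaussian pair with $a$ small and $f$ as in (1),*

$$M(w)=\int J_t(w)\,\Psi(\zeta_t(w))\,\mu(dt),\tag{4}$$

*where $J_t(w)=\prod_r(1+4tw_r/\gamma)^{-1/2}$, and $\zeta_t(x)=4tx/(\gamma+4tx)$ acts coordinatewise. The function $\Psi(z)$ depends only on $z_S$ and $aE_{SS}$, and satisfies*

$$\big\|\nabla\Psi(z)-\tfrac{a^2}4\nabla Q_E(z)\big\|_\infty\le C_0a^4\|z_S\|_\infty\qquad(z\in[0,1]^p).\tag{5}$$

*If $\partial_vQ_E(\mathbf 1)<0$, then $g_v<g_j$ for all $j\in N$. The constant $C_0$ and the required smallness of $a$ depend only on $E_{SS}$.*

*Proof.* Let $W=\mathrm{diag}(w)$. For $\xi\sim\mathcal N(0,\Sigma)$, we have $\mathbb Ee^{-t\xi^\top W\xi/\gamma}=\det(I+2tW\Sigma/\gamma)^{-1/2}$. The differences $x-y$ in the three terms of $M$ have covariances $2(I+aE)$, $2(I-aE)$ and $2I$. The affine part of (1) contributes nothing because the means agree. Tonelli's theorem, applied to each term, gives (4) with $\Psi(z)=\Phi(az_S)$, where

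$$\Phi(y)=\det(I+\mathrm{diag}(y)E_{SS})^{-1/2}+\det(I-\mathrm{diag}(y)E_{SS})^{-1/2}-2.$$

This function is even and analytic near zero. The expansion

$$\det(I+B)^{-1/2}=1-\tfrac12\operatorname{tr}B+\tfrac18(\operatorname{tr}B)^2+\tfrac14\operatorname{tr}(B^2)+O(\|B\|^3)$$

shows that its quadratic part is $Q_E/4$. The remainder therefore has gradient $O(\|y\|_\infty^3)$, which proves (5).

Convexity gives $x|f'(x)|\le f(0)-f(x)$, and $f$ grows at most linearly. This justifies differentiation under the integrals near $w=\mathbf 1$. Since $J_t$ is symmetric,

$$g_v-g_j=\int J_t(\mathbf 1)\,\zeta_t'(1)\,\partial_v\Psi\big(\zeta_t(1)\mathbf 1\big)\,\mu(dt).$$

By (5), the integrand is negative once $4C_0a^2<-\partial_vQ_E(\mathbf 1)$. ∎

Now split $S=U\cup V$ with $|U|=K\ge1$ and $|V|=k\ge1$, and take

$$E_{SS}=\begin{pmatrix}I_K&c\,\mathbf 1\mathbf 1^\top\\c\,\mathbf 1\mathbf 1^\top&-\eta I_k\end{pmatrix},\qquad\beta=\eta-2c^2.\tag{6}$$

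For a vector $z$, define a rearrangement $z^*$ in three stages. At each step, use the lexicographically first eligible pair.

1. While $z_u<z_v$ for some $u\in U$ and $v\in V$, exchange the two entries.
2. While $z_u<z_j$ for some $u\in U$ and $j\in N$, exchange them.
3. While $z_j<z_v$ for some $j\in N$ and $v\in V$, exchange them.

Entries in $U$ never decrease, entries in $V$ never increase, and each exchange changes one of them. The procedure therefore terminates. At the end, $z^*_u\ge z^*_j\ge z^*_v$ for all $u\in U$, $j\in N$ and $v\in V$. The procedure commutes with strictly increasing maps applied to the entries.

**Lemma 4.** *In (6), suppose that $0<\eta<1$ and $\beta>\eta^2(k+2)/K$. If $k>K$, suppose also that $\eta k\le K/2$ and $\beta\ge\eta/2$. Let $a$ be sufficiently small in terms of $E_{SS}$. Then for all $p>s$, $f\in\mathcal F$ and $\gamma>0$, there is $\kappa>0$ such that*

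$$M(w^*)-M(w)\ge\kappa\|w^*-w\|_1\qquad(w\in\Omega).\tag{7}$$

*The constant $\kappa$ can be chosen uniformly over compact sets of bandwidths. Moreover, $g_v<g_j$ for $v\in V$ and $j\in N$.*

*Proof.* Let $z\in[0,1]^p$, and let $z'$ be the result of stage 1. Write $X=\sum_Uz_u$ and $Y=\sum_Vz_v$, and define $X',Y',X^*,Y^*$ in the same way. We have

$$Q_E(z)=X^2+\eta^2Y^2-2\beta XY+2\eta^2\|z_S\|_2^2+2(1-\eta^2)\|z_U\|_2^2 .$$

*Stage 1.* Put $\delta_1=X'-X=Y-Y'$. Then $0\le\delta_1\le X'$ and $\|z'-z\|_1=2\delta_1$. The last two terms of $Q_E$ do not decrease. The first three change by

$$2\delta_1\big[(1+\beta)X'-(\eta^2+\beta)Y-\tfrac12(1-\eta^2)\delta_1\big].$$

Since $X'$ is the sum of the $K$ largest entries of $z_S$, we have $Y\le\max(1,k/K)X'$. The bracket is therefore at least

$$X'\big[\tfrac12(1+\eta^2)+\beta-(\eta^2+\beta)\max(1,k/K)\big].$$

If $k\le K$, this equals $X'(1-\eta^2)/2$. If $k>K$, then $\beta\le\eta$ and $k/K\le1/(2\eta)$ give $(\eta^2+\beta)k/K\le(1+\eta)/2$. Using $\beta\ge\eta/2$, the expression is then at least $X'\eta^2/2$.

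On the segment from $z$ to $z'$, all entries in $S$ are at most $X'$. The error from (5) is thus at most $2C_0a^4X'\delta_1$. For small $a$, there is $\kappa_1>0$, depending only on $a$ and $E_{SS}$, such that

$$\Psi(z')-\Psi(z)\ge\kappa_1X'\delta_1.$$

*Stages 2 and 3.* On the segment from $z'$ to $z^*$, every entry in $U$ is at least every entry in $V$. Consider a point of the segment with group sums $\tilde X,\tilde Y$. Its entries in $V$ are at most $\tilde X/K$, so $\tilde Y\le k\tilde X/K$. At that point,

$$\partial_uQ_E\ge2\tilde X\Big(1-\frac{\beta k}K\Big),\qquad\partial_vQ_E\le-2\tilde X\Big(\beta-\frac{\eta^2(k+2)}K\Big).\tag{8}$$

Both parentheses are positive. For the first, note that $\eta\ge\beta>\eta^2(k+2)/K$ implies $\beta k\le\eta k<K$.

All entries in $S$ are at most $\tilde X$. By (5), after decreasing $a$ and $\kappa_1$ if necessary, $\partial_u\Psi\ge\kappa_1\tilde X$ and $\partial_v\Psi\le-\kappa_1\tilde X$. Put $\delta_2=(X^*-X')+(Y'-Y^*)$. Integration along the segment gives

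$$\Psi(z^*)-\Psi(z')\ge\kappa_1X^*\delta_2/2.$$

Summing over the exchanges also gives $\|z^*-z'\|_1\le2\delta_2$.

*Combining the stages.* Since $X^*\le X'+\delta_2$ and $\delta_1\le X^*$,

$$\|z\|_\infty\|z^*-z\|_1\le2X^*(\delta_1+\delta_2)\le2X'\delta_1+4X^*\delta_2.$$

Hence $\Psi(z^*)-\Psi(z)\ge(\kappa_1/8)\|z\|_\infty\|z^*-z\|_1$.

For $w\in\Omega$, take $z=\zeta_t(w)$. Then $z^*=\zeta_t(w^*)$ and $\|z\|_\infty\ge\zeta_t(1)$. Concavity of $\zeta_t$ gives $\|z^*-z\|_1\ge\zeta_t'(p)\|w^*-w\|_1$. Because $J_t(w^*)=J_t(w)$, equation (4) yields (7) with

$$\kappa=\frac{\kappa_1}8\int(1+4tp/\gamma)^{-p/2}\,\zeta_t(1)\,\zeta_t'(p)\,\mu(dt)>0.$$

By Fatou's lemma this is lower semicontinuous in $\gamma$, so it is bounded away from zero on compact sets.

Finally, (8) holds at $\mathbf 1$, so Lemma 3 gives $g_v<g_j$. ∎

### A.2 Proofs of the theorems

*Proof of Theorem 1.* All noise variables have the same derivative $g_{s+1}$. We first claim that $g_r>g_{s+1}$ for all $r\in R$ whenever $\gamma$ is large and $p\le C\gamma$. Otherwise there is a sequence of counterexamples with $\gamma\to\infty$ and $p/\gamma$ convergent, which contradicts Lemma 1(ii).

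For the accelerated version, take

$$\lambda=\frac1{2p}\sum_r(g_r-g_{s+1})_+,\qquad w_r=\frac{(g_r-g_{s+1})_+}{2\lambda}.$$

Here $\lambda>0$, because $R$ is nonempty by Lemma 2. This $w$ lies in $\Omega$ and satisfies the optimality conditions of the strictly concave problem. Its support $T$ satisfies $R\subseteq T\subseteq S$.

For the original version, comparison with $\mathbf 1$ shows that every maximizer obeys $\lambda\|w-\mathbf 1\|_2^2\le M(w)-M(\mathbf 1)$. Thus the maximizers tend to $\mathbf 1$ as $\lambda\to\infty$. For large $\lambda$ all their entries are positive, and

$$2\lambda(w_r-w_j)=\partial_rM(w)-\partial_jM(w)>0\qquad(r\in R,\ j\in N).$$

The threshold $\theta=\max_{j\in N}w_j$ gives $R\subseteq T\subseteq S$. Lemma 2 completes the proof in both cases. ∎

*Proof of Theorem 2.* Use (6) with

$$k=s-K,\qquad\eta=\frac K{2(k+1)},\qquad c^2<c_*^2:=\frac{\eta k}{4(k+1)}.$$

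The condition $3K\le2s+1$ gives $\eta<1$. Also $\eta k<K/2$, so $\operatorname{tr}E>0$ and exactly $K$ variances are aligned with the trace. Moreover,

$$\beta>\frac{\eta(k+2)}{2(k+1)}=\frac{\eta^2(k+2)}K>\frac\eta2.$$

Hence Lemma 4 applies.

Since $\mathrm{Pen}(w^*)=\mathrm{Pen}(w)$, inequality (7) forces every maximizer of the original problem to satisfy $w=w^*$. In the accelerated problem, if $w_v>w_j$ for some $v\in V$ and $j\in N$, exchanging these entries strictly increases the objective.

In both versions, therefore, $w_v\le w_j$ for all $v\in V$ and $j\in N$. A selection that meets $V$ contains all of $N$. Every proper selection thus satisfies

$$\rho(T)\le\rho(U)=\frac K{K+k\eta^2+2Kkc^2}.$$

Since $k\eta^2+2Kkc_*^2=K^2k/(4(k+1))$, the right side tends to $\rho^*(K,s)$ as $c^2\uparrow c_*^2$. ∎

*Proof of Theorem 3.* Write $d$ for the diagonal of $\Delta$, and let $S_\pm=\{r:\pm d_r>0\}$. Restrictions of vectors to sets of coordinates are padded with zeros. We have $Q(w)=w^\top Aw$, where $A=dd^\top+2\,\mathrm{diag}(d_r^2)$.

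**Part (a).** Take (6) with $c=0$, $k=2$ and $0<\eta<K/4$. Then $\operatorname{tr}E>0$, and $\partial_vQ_E(\mathbf 1)=-2\eta(K-4\eta)<0$ for $v\in V$. By Lemma 3 and the exchange argument above, proper selections avoid $V$ when $a$ is small. Finally, $\rho(U)=K/(K+2\eta^2)\to8/(K+8)$ as $\eta\uparrow K/4$.

**Part (b), guarantee.** Let $\lambda_\pm$ be the largest eigenvalue of the block of $A$ on $S_\pm$, or zero if that set is empty. Then

$$\|d_{S_\pm}\|_2^2\le\lambda_\pm\le3\|d_{S_\pm}\|_2^2.$$

For $w\ge0$,

$$Q(w)=Q(w_{S_+})+Q(w_{S_-})-2\,|d^\top w_{S_+}|\,|d^\top w_{S_-}|.$$

Put $\lambda_0=\max(\lambda_+,\lambda_-)$. Then $Q(w)-\lambda_0\|w\|_2^2\le0$ on $\Omega$. Equality holds exactly when $w$ is supported on one sign class with $\lambda_\pm=\lambda_0$ and is a top eigenvector of its block. Each block is entrywise positive. By the Perron–Frobenius theorem, there are one or two such points, and each is positive on its whole class.

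Take $\lambda=f''(0)\lambda_0/\gamma^2$. By Lemma 1(i), the maximizers in (2) approach these points as $\gamma\to\infty$. A small fixed threshold then selects exactly one such class $T$. Since $3\|d_T\|_2^2\ge\lambda_0\ge\|d_{S\setminus T}\|_2^2$, we get $\rho(T)\ge1/4$.

**Part (b), sharpness.** Let $U=\{1,\dots,K\}$ and $|V|=k$, and set

$$d_1=\sqrt{(k+3)/3},\qquad d_u=K^{-3/4}\ \ (2\le u\le K),\qquad d_v=-1\ \ (v\in V).$$

A small multiple of $\mathrm{diag}(d)$ is the covariance difference of a standardized Gaussian pair. That multiple only rescales $Q$, so we suppress it.

As $K\to\infty$, we have $\tau=\sum_rd_r\to\infty$ and $\rho(U)\to(k+3)/(4k+3)$. Choose $k$ large and then $K$ large, so that $\rho(U)\le1/4+\varepsilon$. It remains to show that proper selections avoid $V$.

*Claim.* If $K$ is large in terms of $k$, then for every $p>s$ and $\lambda\ge0$, every maximizer $w$ of $Q-\lambda\|\cdot\|_2^2$ on $\Omega$ has $h_v(w)<0$ for all $v\in V$.

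To prove the claim, put $L=d^\top w$, so that $h_r=d_rL+2d_r^2w_r$. There is a multiplier $\xi$ with $h_r-\lambda w_r\le\xi$, and equality holds when $w_r>0$. The maximum value is therefore $p\xi$. Comparison with the vertex $(p,0,\dots,0)$ gives

$$p\xi\ge(k+3-\lambda)p^2.\tag{9}$$

*Case $\xi\ge0$.* Let $H=A-\lambda I$, and suppose that $w_U$ and $w_V$ are both nonzero. Then $w_U^\top Hw_V<0$, while

$$w_U^\top Hw_U+w_U^\top Hw_V=\xi\|w_U\|_1\ge0.$$

Thus $w_U^\top Hw_U>0$, and likewise $w_V^\top Hw_V>0$. The direction $y=w_U/\|w_U\|_1-w_V/\|w_V\|_1$ then has $y^\top Hy>0$. Small steps along both $y$ and $-y$ are feasible, which contradicts maximality.

If $w_U=0$, then $0\le p\xi\le(k+2-\lambda)\|w\|_2^2\le(k+2-\lambda)p^2$, which contradicts (9). Hence $w_U\ne0$ and $w_V=0$, so $h_v=-L<0$.

*Case $\xi<0$.* Inequality (9) gives $\lambda>k+3=3d_1^2$. With $t=-\xi/\lambda>0$, the optimality conditions read $w_r=(t+h_r/\lambda)_+$. Comparison with $\mathbf 1$ gives $\lambda p(1-t)\ge Q(\mathbf 1)\ge\tau^2$. Hence $t\le1$ and

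$$\sum_r(h_r)_+\ge\lambda\sum_r(w_r-t)\ge\tau^2.\tag{10}$$

Suppose $h_v\ge0$ for some $v\in V$, and let $\bar w$ be the largest weight in $V$. Then $-k\bar w\le L\le2\bar w$. The optimality condition at that weight gives $\bar w\le1+(k+2)\bar w/\lambda$, so $\bar w\le k+3$. For $u\in U$ it gives $w_u\le1+|L|+\frac23w_u$.

Thus $|L|$ and all weights in $S$ are bounded in terms of $k$ alone. It follows that $|h_r|\le C_k|d_r|$, with $C_k$ depending only on $k$. By (10), $\tau^2\le C_k(\tau+2k)$, which is false for large $K$. This proves the claim. We also have $h_v(\mathbf 1)=2-\tau<0$.

Now suppose that, along some sequence $\gamma\to\infty$ with ridge parameters $\lambda_\gamma\ge0$, there are maximizers in (2) with $w_v>w_j$ for some $v\in V$ and $j\in N$. Their optimality conditions imply $\partial_vM(w)\ge\partial_jM(w)$.

Pass to a subsequence on which $v$ and $j$ are fixed, $w\to w^\infty$, and $\gamma^2\lambda_\gamma/f''(0)\to\lambda\in[0,\infty]$. By Lemma 1(i), $w^\infty$ maximizes $Q-\lambda\|\cdot\|_2^2$ if $\lambda<\infty$, and equals $\mathbf 1$ otherwise. The same lemma gives $h_v(w^\infty)\ge0$, a contradiction. Hence proper selections avoid $V$ for all large $\gamma$.

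**Part (c), guarantee.** By changing the sign of $d$, assume $\|d_{S_+}\|_2^2\ge\|d\|_2^2/2$. We exchange the roles of weights and signal by writing

$$Q(w)=d^\top B_w\,d,\qquad B_w=ww^\top+2\,\mathrm{diag}(w_r^2).$$

For $\ell>0$ and $r\in S_+$, let $\pi_r(\ell)$ be the positive root of $2d_rx^2+\ell x=d_r$. Put $\pi_r=0$ for all other $r$. The function $d^\top\pi(\ell)$ is continuous, has a positive limit as $\ell\to0$, and tends to zero as $\ell\to\infty$. We can therefore fix $\ell$ with $d^\top\pi(\ell)=\ell$.

For this choice, $B_\pi d_{S_+}=d_{S_+}$. The matrix $B_\pi$ is entrywise positive on $S_+\times S_+$ and zero elsewhere. By the Perron–Frobenius theorem, its largest eigenvalue is $1$. Consequently, for every rearrangement $w$ of $\pi$,

$$Q(w)\le\sum_{r:\,w_r>0}d_r^2,\qquad\text{while}\qquad Q(\pi)=\|d_{S_+}\|_2^2 .$$

So a rearrangement whose support keeps less than half of the signal has $Q(w)<Q(\pi)$.

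Rescale $\pi$ to lie in $\Omega$. Let $\mathrm{Pen}$ be zero on its finitely many rearrangements and infinite elsewhere. By Lemma 1(i), for large $\gamma$ the support $T$ of every maximizer has $\rho(T)\ge1/2$. This selection is proper because $|T|\le s<|N|$.

**Part (c), sharpness.** Use (6) with $c=0$, $k=K-2\ge1$ and $0<\eta<1$. Then $\beta=\eta>\eta^2=\eta^2(k+2)/K$, so Lemma 4 applies. As in the proof of Theorem 2, every proper selection satisfies $\rho(T)\le K/(K+(K-2)\eta^2)$. This tends to $1/2$ as $K\to\infty$ and $\eta\uparrow1$. ∎

*Proof of Theorem 4.* Each entry of $\nabla\widehat M(w)$ is a linear combination of three U-statistics with kernel $\gamma^{-1}D_rf'(\sum_qw_qD_q/\gamma)$. The derivatives $f'$ and $f''$ are bounded and the data are Gaussian. This kernel is therefore Lipschitz in $(w,\gamma)\in\Omega\times\Gamma$, with an integrable Lipschitz constant.

Apply the law of large numbers for U-statistics on a finite net of $\Omega\times\Gamma$, and also to that Lipschitz constant. This gives

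$$\epsilon_{n,m}:=\sup_{\Omega\times\Gamma}\|\nabla\widehat M-\nabla M\|_\infty\xrightarrow{P}0.$$

By (7) and the convexity of $\Omega$,

$$\widehat M(w^*)-\widehat M(w)\ge(\kappa-\epsilon_{n,m})\|w^*-w\|_1\qquad(w\in\Omega,\ \gamma\in\Gamma).$$

Also, for $v\in V$ and $j\in N$, the difference $g_j-g_v$ is continuous and positive on $\Gamma$.

With probability tending to one, $\epsilon_{n,m}$ is smaller than both $\kappa$ and $\frac12\min_{v,j,\gamma}(g_j-g_v)$. This event does not involve the penalty. On it, both exchange arguments in the proof of Theorem 2 apply to the empirical objectives. ∎
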